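# Structure-Preserving Symmetry Presolving for Binary Programs: A Dichotomy for Finite Sets of Constraint Types

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks for which classes of binary linear programs symmetry can be removed in presolving without leaving the class. A class is given by a finite set of types of inequalities, equations and congruences, with arbitrary integer objectives. Presolving may fix variables, merge variables and add constraints of the given types, as long as the optimal value is kept. Jäger and Pfetsch showed that such operations remove all symmetry from packing and covering problems.

We classify all finite sets of types by a decidable criterion. If the criterion holds, the symmetry group can be made trivial in polynomial time, apart from symmetry detection. If it fails, finding even one valid operation is NP-hard under Turing reductions, although a symmetry of order two is supplied with the instance. Set partitioning with at most $k$ variables per row is hard for every fixed $k\ge3$, and it becomes tractable once conflict inequalities are admitted. We also observe that in every class, merging alone reduces the symmetry group to a 2-group.

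**Keywords:** symmetry handling, presolving, Schreier-Sims table, set partitioning, complexity dichotomy

## 1 Introduction

Symmetries slow down branch-and-bound, because equivalent subproblems are solved repeatedly. Many remedies are known; see the survey [16] and the computational study [19]. Most of them add inequalities that are foreign to the problem or need access to the search tree. Neither is an option for a black-box solver that only accepts instances of one particular form.

For the stable set problem, Hojny, Pfetsch and Verschae [10] found a way around this difficulty, see also [8]. They translate the Schreier-Sims table (SST) cuts $x_\ell\ge x_f$ of Liberti and Ostrowski [14] and Salvagnin [20] into node deletions and edge additions. Jäger and Pfetsch [11] developed the idea into *SST-presolving*, which fixes variables, merges variables and adds rows until the symmetry group is trivial. They prove that packing, covering, stable set and set cover problems keep their form, and they ask for further examples. Anders, Codel and Heule [2] use a related iteration for SAT.

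These results concern particular methods and particular problems. In this paper, we ask *for which problem classes any efficient method of this kind exists*. We describe a class by a finite set $\mathcal L$ of linear constraint types, as in the classifications of Boolean constraint problems [13, 21], and admit arbitrary integer objectives. A method may use any reasoning it likes, but it may only fix variables, merge variables and add rows of the types in $\mathcal L$. In particular, it may neither introduce variables nor perturb the objective.

Our main result, Theorem 5.1, answers the question for every such class. Apart from symmetry detection, all symmetry can be removed in polynomial time in three cases:

- The class contains the constraint $x\ge y$.
- No equation of the class has a *critical pair* of solutions. This is a finite condition that compares each equation with the packing and covering clauses available in the class (Definition 2.5).
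- Every constraint reduces to fixings and equations $x=y$ and $x+y=1$.

In every other case, finding a single valid operation is NP-hard, even if a symmetry of order two is given.

Section 3 contains the algorithms. The first case, and classes consisting of inequalities only, are essentially covered by [11]. The new part is the treatment of equations. We also note that a valid merge can always be found unless the symmetry group is a 2-group. Section 4 proves hardness for all remaining classes. Section 5 applies the criterion to set partitioning, cardinality, flow conservation and parity constraints. It turns out that enlarging a class can change the answer in both directions, and infinitely often.

Earlier hardness results for symmetry breaking [1, 6, 15] concern selecting one representative from every orbit of a large group. In [8], it is shown that separation over the stable set polytope with SST-cuts is NP-hard, even for perfect graphs. The obstacle found here is different. A single involution is easy to handle if arbitrary inequalities may be added [9], and we ask for only one operation. The difficulty comes from having to stay in the class.

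## 2 Preliminaries

All variables are binary. We write $a\vee b$ and $a\wedge b$ for the componentwise maximum and minimum, and $a_D$ for the restriction of $a$ to the coordinates in $D$. Two constraints are *equivalent* if they have the same binary solutions.

### 2.1 Problem Classes and Presolving Operations

A *type* is a constraint of one of the forms
$$\sum_{j=1}^k w_jz_j\le w_0,\qquad \sum_{j=1}^k w_jz_j= w_0,\qquad \sum_{j=1}^k w_jz_j\equiv w_0 \pmod m$$
with integer data and $k\ge1$. We call the last two forms *equations*. They have the following property:

$$\text{if } a,b,t \text{ solve an equation and } a+b-t \text{ is binary, then } a+b-t \text{ solves it.}\tag{1}$$

In particular, for solutions $a$ and $b$, the vector $a\vee b$ is a solution if and only if $a\wedge b$ is.

Throughout, $\mathcal L$ is a fixed finite set of types, each with at most $r$ variables, where $r\ge2$. An *$\mathcal L$-row* arises from a type in $\mathcal L$ by substituting a variable or a constant $0$ or $1$ for each $z_j$ and collecting terms. A variable may be substituted several times. The variables of a row are those with nonzero coefficient. An *$\mathcal L$-instance* is a problem
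$$\max\{c^\top x : x\in\{0,1\}^V \text{ satisfies all rows in }\mathcal R\},$$
where $c\in\mathbb Z^V$ and $\mathcal R$ is a set of $\mathcal L$-rows. A *symmetry* is a permutation of $V$ that preserves $c$ and $\mathcal R$.

**Definition 2.1.** An **operation** on an $\mathcal L$-instance is one of the following:

- *Fixing:* substitute a constant for a variable and remove the variable.
- *Merging:* substitute $x_u$ for another variable $x_v$ in all rows and in the objective, and remove $x_v$.
- *Addition:* add an $\mathcal L$-row on the current variables that is not yet in $\mathcal R$.

The operation is **valid** if the instance is infeasible or some optimal solution satisfies the imposed constraint. For fixing and merging, this constraint is the equation $x_v=\delta$ or $x_u=x_v$, respectively.

Operations turn $\mathcal L$-instances into $\mathcal L$-instances. There are at most $|\mathcal L|(n+2)^r$ different $\mathcal L$-rows on $n$ variables. Hence, every sequence of operations has length $O(n^{r+1})$.

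**Definition 2.2.** The problem $\mathrm{SymRed}(\mathcal L)$ is the following: given an $\mathcal L$-instance and a non-trivial symmetry $\gamma$, find a valid operation.

A valid operation always exists, since a variable can be fixed to its value in an optimal solution. The problem isolates the task of removing symmetry from that of detecting it. By alternating symmetry detection with an algorithm for $\mathrm{SymRed}(\mathcal L)$, we reach a trivial group after $O(n^{r+1})$ steps. Conversely, the first operation of any routine that reaches a trivial group by valid operations solves $\mathrm{SymRed}(\mathcal L)$.

We will use the validity of a single SST-cut [14, 20]. If $\ell$ and $f$ lie in the same orbit of a group of symmetries of a feasible instance, then some optimal solution satisfies $x_\ell\ge x_f$. Indeed, a largest entry on the orbit can be moved to position $\ell$.

### 2.2 Clauses and Critical Pairs

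For a nonempty set $S$ of variables, the *packing clause* on $S$ is $\sum_{v\in S}x_v\le|S|-1$ and the *covering clause* on $S$ is $\sum_{v\in S}x_v\ge1$. Their *length* is $|S|$. A packing clause of length two is a *conflict*.

**Definition 2.3.** Let $\alpha$ be the largest length of a packing clause that is equivalent to an $\mathcal L$-row, with $\alpha:=1$ if there is none. Define $\beta$ in the same way for covering clauses. A **short clause** is a packing clause of length at most $\alpha$ or a covering clause of length at most $\beta$.

We have $\alpha,\beta\le r$. A short clause of length one is a fixing. Every other short clause is equivalent to an $\mathcal L$-row, since substituting constants shortens clauses. The next lemma shows that $\alpha$ and $\beta$ capture the inequalities of a class in which SST-cuts are not available.

**Lemma 2.4.** *Assume that no $\mathcal L$-row is equivalent to $x_1\ge x_2$. If a point $x$ violates an inequality $\mathcal L$-row that has a solution, then the row implies a short clause on its variables that $x$ violates.*

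*Proof.* Call a variable of the row *high* if it takes the value that maximizes its term, and *low* otherwise. Among the variables that are high in $x$, choose an inclusionwise minimal set $S$ such that the row is violated when exactly the variables in $S$ are high. Since the row has a solution, $S\ne\emptyset$. The row implies that not all variables in $S$ are high, and $x$ violates this condition.

Fix the variables outside $S$ to their low values. By minimality, the resulting $\mathcal L$-row is equivalent to the condition just stated. Suppose that $S$ contains coefficients of both signs. Substituting $x_2$ for the variables with positive coefficient and $x_1$ for the others then gives a row equivalent to $x_1\ge x_2$, which is excluded. Thus, the condition is a packing or covering clause, and it is short by definition. $\square$

**Definition 2.5.** Let $R$ be the set of binary solutions of an equation. Two solutions $a,b\in R$ form a **critical pair** if the following hold:

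- (C1) $a\vee b\notin R$.
- (C2) For every set $S$ of at most $\alpha$ coordinates on which $a\vee b$ is $1$, some $t\in R$ is $1$ on $S$.
- (C3) For every set $S$ of at most $\beta$ coordinates on which $a\wedge b$ is $0$, some $t\in R$ is $0$ on $S$.

In other words, $a\vee b$ and $a\wedge b$ violate the equation but satisfy every short clause that it implies.

If an equation $\mathcal L$-row has a critical pair, then so does its type. To see this, expand the solutions of the row to solutions of the type by repeating entries and inserting the constants, where cancelled variables are set to $0$. A set $S$ of coordinates of the type involves at most $|S|$ variables of the row, so (C1)–(C3) carry over.

We call a constraint *elementary* if it is equivalent to a system of equations of the forms $x_u=0$, $x_u=1$, $x_u=x_v$ and $x_u+x_v=1$. This includes constraints with at most one solution.

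**Definition 2.6.** The set $\mathcal L$ is **presolvable** if at least one of the following holds:

- (T1) Some $\mathcal L$-row is equivalent to $x_1\ge x_2$.
- (T2) No equation in $\mathcal L$ has a critical pair.
- (T3) All types in $\mathcal L$ are elementary.

Each condition can be decided by finite enumeration.

## 3 Presolving in Polynomial Time

### 3.1 Merging for Arbitrary Classes

We start with an elementary observation that needs no assumption on the constraints. It rests on the fact that binary values cannot alternate along an odd cycle.

**Proposition 3.1.** *Let $\Gamma$ be a group of symmetries, given by generators, whose order is not a power of two. Then a valid merge can be found in polynomial time.*

*Proof.* For distinct $u,v\in V$, let $H_{uv}$ be the graph with edges $\{\gamma(u),\gamma(v)\}$, $\gamma\in\Gamma$. It can be computed from the generators in polynomial time.

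If $H_{uv}$ is not bipartite, then every optimal solution has equal values at the ends of some edge $\{\gamma(u),\gamma(v)\}$. Applying $\gamma^{-1}$ gives an optimal solution with $x_u=x_v$. Hence, merging $x_u$ and $x_v$ is valid.

Such a pair exists. By Cauchy's theorem, $\Gamma$ contains an element $\gamma$ of odd prime order $p$. If $\gamma(u)\ne u$, then $u,\gamma(u),\dots,\gamma^{p-1}(u)$ form an odd cycle in $H_{u\gamma(u)}$. $\square$

Thus, in every class, at most $n-1$ merges leave an instance whose symmetry group is a 2-group, possibly the trivial one.

### 3.2 Presolvable Classes

Without (T1), an SST-cut cannot be added directly. The addition operation of [11] is not available for equations either, since it would turn them into inequalities. We therefore apply it to the short clauses that the rows imply.

A short clause is *present* if it has length at least two and some row of the instance is equivalent to it. To *impose* a short clause that is not present, we fix its variable if it has length one and add an equivalent row otherwise.

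**Definition 3.2 (Clause presolving).** Given a non-trivial symmetry $\gamma$, perform the first of the following steps that is applicable.

1. *Extraction:* If a row implies a short clause on its variables that is not present, impose this clause.
2. *Shifting:* Suppose that a short clause on $S$ is present, $u\in S$, and $v$ lies in the same cycle of $\gamma$ as $u$. If the clause of the same kind on $(S\setminus\{u\})\cup\{v\}$ is not present, impose it.
3. *Merging:* Merge $x_u$ and $x_{\gamma(u)}$ for some $u$ with $\gamma(u)\ne u$.

**Lemma 3.3.** *If (T2) holds and (T1) fails, then clause presolving performs a valid operation.*

*Proof.* We may assume that the instance is feasible. Extraction removes no feasible solution. A shifted packing clause follows from the original clause and the SST-cut $x_u\ge x_v$. For a covering clause, use $x_v\ge x_u$ instead. Thus, shifting is valid.

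Now suppose that the first two steps are not applicable. Let $x$ be feasible and $x':=\gamma(x)$. We claim that $x\vee x'$ and $x\wedge x'$ are feasible.

Assume that $x\vee x'$ violates a present packing clause on $S$. For each $u\in S$, the cycle of $\gamma$ through $u$ contains some $v$ with $x_v=1$. Replace the elements $u\in S$ with $x_u=0$ by such elements $v$, one at a time. Since shifting is not applicable, every clause obtained in this way is present. The last one is violated by $x$, a contradiction. Hence, $x\vee x'$ satisfies all present packing clauses, and so does $x\wedge x'\le x$. Exchanging $0$ and $1$ gives the same conclusion for covering clauses.

Since extraction is not applicable, both vectors satisfy every short clause that a row implies on its variables. By Lemma 2.4, they satisfy all inequality rows. For an equation row, it follows that the restrictions of $x$ and $x'$ to its variables satisfy (C2) and (C3). By (T2), they do not satisfy (C1). Together with (1), this proves the claim.

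Finally, let $x$ be an optimal solution with the largest number of ones. We have
$$c^\top(x\vee x')+c^\top(x\wedge x')=c^\top x+c^\top x'=2c^\top x,$$
so $x\vee x'$ is optimal as well. Thus, $x'\le x$. Both vectors have the same number of ones, so $\gamma(x)=x$ and the merge is valid. $\square$

**Proposition 3.4.** *If $\mathcal L$ is presolvable, then $\mathrm{SymRed}(\mathcal L)$ can be solved in polynomial time.*

*Proof.* Under (T1), we proceed as in [11, Lemma 2.1]. Choose $u$ with $v:=\gamma(u)\ne u$. If one of the SST-cuts $x_u\ge x_v$ and $x_v\ge x_u$ has no equivalent row in the instance, add such a row. Otherwise, merge $x_u$ and $x_v$.

If (T2) holds and (T1) fails, apply Lemma 3.3. Clause presolving takes polynomial time, because rows have at most $r$ variables.

Under (T3), the constraints decompose into connected components with at most two solutions each. We solve the instance and fix a variable to its value in an optimal solution, or arbitrarily if there is none. $\square$

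**Remark 3.5.** These proofs only use that $\gamma$ preserves the objective and the feasible set. They therefore also apply to symmetries that are not visible in the formulation, whenever such symmetries are supplied.

## 4 Hardness for the Remaining Classes

In this section, $\mathcal L$ is not presolvable. We construct an instance with an involution $\gamma$ and two known solutions that are exchanged by $\gamma$. They are optimal unless one of several embedded exact cover problems is feasible. Every constraint that separates the two solutions will also cut off all solutions belonging to one of the embedded problems. A presolver can impose such a constraint only if that problem is dispensable, and this information suffices to decide SAT.

### 4.1 Choice of an Equation

Let $R$ be the solution set of an equation. For distinct $p,q\in R$, let $D(p,q)$ be the set of coordinates in which they differ. We call $p$ and $q$ *adjacent* if no third element of $R$ agrees with them outside $D(p,q)$.

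We say that $R$ *splits* at an adjacent pair $p,q$ if $t_D\in\{p_D,q_D\}$ for all $t\in R$, where $D=D(p,q)$. Since $p_D$ and $q_D$ contribute the same amount to the equation, we then have
$$R=R'\times\{p_D,q_D\},\tag{2}$$
where $R'$ is the solution set of the row obtained by fixing the variables in $D$ to $p_D$.

**Lemma 4.1.** *There is an equation $\mathcal L$-row whose solution set $R$ has an adjacent critical pair and does not split at any adjacent pair.*

*Proof.* We first find a row that has a critical pair and does not split.

*Case 1: $\alpha=\beta=1$.* By Lemma 2.4, all inequality types are elementary. Since (T3) fails, there is a non-elementary equation $\mathcal L$-row. Choose one with the fewest variables. It does not split, because both factors in (2) would be elementary.

We have $|R|\ge2$, so there is an adjacent pair $p,q$, for example a pair of minimum Hamming distance. Some $t\in R$ agrees with neither of them on $D(p,q)$. If $R$ were closed under $\vee$, it would be closed under $\wedge$ by (1). Then $(t\vee(p\wedge q))\wedge(p\vee q)\in R$ would contradict adjacency. Hence, some pair satisfies (C1). Conditions (C2) and (C3) hold for all pairs in this case.

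*Case 2: $\max\{\alpha,\beta\}\ge2$.* Since (T2) fails, we can choose an equation $\mathcal L$-row with the fewest variables among those that have a critical pair $a,b$. Suppose that it splits as in (2).

If $(a\vee b)_D\in\{p_D,q_D\}$, then the restrictions of $a$ and $b$ form a critical pair of $R'$, contradicting minimality. Otherwise, $\{a_D,b_D\}=\{p_D,q_D\}$ and $p_D$ is not constant. Then there are two coordinates in $D$ that differ in every element of $R$. On these coordinates, $a\vee b$ is $1$ and $a\wedge b$ is $0$, which contradicts (C2) or (C3).

In both cases, let $a,b$ now be a critical pair of $R$ of minimum Hamming distance. Suppose that a third $t\in R$ satisfies $a\wedge b\le t\le a\vee b$. The pairs $a,t$ and $t,b$ inherit (C2) and (C3) and have smaller distance. Thus, $a\vee t$ and $t\vee b$ belong to $R$. By (1),
$$a\vee b=(a\vee t)+(t\vee b)-t\in R,$$
contradicting (C1). Hence, $a$ and $b$ are adjacent. $\square$

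We fix this row, its solution set $R$ and the adjacent critical pair $a,b$ for the rest of the section. By (C1), the sets $A:=\{j:a_j>b_j\}$ and $B:=\{j:a_j<b_j\}$ are nonempty.

Since $R$ does not split, some solution agrees with neither $a$ nor $b$ on $A\cup B$. This solution takes the same value $\varepsilon$ on some coordinate in $A$ and some coordinate in $B$. We number these two coordinates $1$ and $2$. Then
$$(a_1,a_2)=(1,0),\qquad (b_1,b_2)=(0,1),\qquad (t_1,t_2)=(\varepsilon,\varepsilon)\ \text{ for some } t\in R.\tag{3}$$

Moreover, substitute a variable $y$ on $A$, a variable $\bar y$ on $B$ and the common values of $a$ and $b$ elsewhere. By adjacency, this gives an $\mathcal L$-row equivalent to $y+\bar y=1$. We can thus use complemented variables in our constructions.

### 4.2 Switches

We use the objective to express additional constraints, similarly to the implementations of [13]. A nonempty set of binary points is *realizable* if it is the set of optimal solutions of an $\mathcal L$-instance. Two rules will be needed.

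- (R1) A conjunction of realizable conditions is realizable if it has a solution. Take the union of the rows and the sum of the objectives.
- (R2) If $Q$ is realized with objective $c$ and $d$ is an integer objective, then the maximizers of $d$ over $Q$ are realized with objective $(\|d\|_1+1)c+d$.

**Definition 4.2.** Let $\delta\in\{0,1\}$. A **$\delta$-switch** on $(v,y)$ is a realizable set on the variables $v$, $y$ and auxiliary variables that has exactly three points, one for each
$$(v,y)\in\{(0,0),(1,0),(\delta,1)\}.$$
It is **monotone** if, on the two points with $y=0$, every auxiliary variable is constant or equal to $v$.

Thus, $y=1$ forces $v=\delta$, and the auxiliary variables are determined by $(v,y)$.

**Lemma 4.3.** *A $\delta$-switch exists for at least one $\delta$. It exists for both values of $\delta$ if $R$ has two distinct comparable elements. If $\max\{\alpha,\beta\}\ge2$, these switches can be chosen monotone.*

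*Proof.* Let $p,q\in R$ be adjacent and $D:=D(p,q)$. Choose $t\in R$ with $t_D\notin\{p_D,q_D\}$. Then $D$ is partitioned into the nonempty sets $D_p$ and $D_q$ on which $t$ agrees with $p$ and $q$, respectively.

Keep the variables $x_j$, $j\in D$, in the row. For each $j\notin D$, substitute the one of $0,1,y,\bar y$ that equals $p_j$ for $y=0$ and $t_j$ for $y=1$. Add the row $y+\bar y=1$ and minimize
$$|D_q|\sum_{j\in D_p}|x_j-t_j|+|D_p|\sum_{j\in D_q}|x_j-t_j|-|D_p||D_q|(1-y),$$
which is affine on binary points. For $y=0$, the solutions are $p_D$ and $q_D$, both of value $0$. For $y=1$, the value is nonnegative and vanishes only at the solution $t_D$. Hence, taking $v:=x_j$ for any $j\in D$ gives a $t_j$-switch.

If $R$ has distinct comparable elements, let $p,q$ be a comparable pair of minimum Hamming distance. This pair is adjacent, and $p_D$ and $q_D$ are the two constant vectors. Thus, the switch is monotone. Since $t$ takes both values on $D$, both values of $\delta$ occur.

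It remains to find one monotone switch if $R$ has no comparable elements and $\max\{\alpha,\beta\}\ge2$. For $\alpha\ge2$, take $v+y\le1$. For $\beta\ge2$, take $v+\bar y\ge1$ and $y+\bar y=1$. $\square$

We fix switches as in Lemma 4.3 and call the corresponding values of $\delta$ *available*.

A $0$-switch on $(v,y)$ expresses the conflict $v+y\le1$, and so does a $1$-switch on $(\bar v,y)$ together with $v+\bar v=1$. By (R1) and (R2), we can also express that exactly one variable of a nonempty set is $1$: impose all pairwise conflicts and maximize the sum. These gadgets have polynomial size, and their auxiliary variables are determined by their other variables.

### 4.3 A Twisted Cycle

The symmetric part of our instance is a connected double cover of an odd cycle. As in the construction of Cai, Fürer and Immerman [5], its twist cannot be located by inspecting a few variables.

Let $L:=2r+3$. For each $i\in\mathbb Z_{2L}$, take a copy of the row of $R$ with the following variables:

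- the *links* $v_i$ and $v_{i+1}$ in coordinates $1$ and $2$;
- a variable $z_{i,j}$ in each coordinate $j\in(A\cup B)\setminus\{1,2\}$;
- a variable $u_{i\bmod L,\,j}$ in each coordinate $j\notin A\cup B$.

We call this system the *twisted cycle*. For the type $x_1+x_2+x_3=1$, it reads
$$v_i+v_{i+1}+u_{i\bmod L}=1,\qquad i\in\mathbb Z_{2L}.$$

The shift $i\mapsto i+L$ defines an involution $\gamma$ that preserves the rows and fixes the $u$-variables.

Suppose that $u_{i,j}=a_j$ for all $i$ and $j$. By adjacency, every row then takes the value $a$ or $b$, and by (3) these values alternate. There are exactly two such solutions. Since $L$ is odd, they are exchanged by $\gamma$, and we denote them by $s$ and $\gamma(s)$. On every row, one of them equals $a$ and the other equals $b$.

Let $\Sigma$ be the set of solutions of the twisted cycle that are fixed by $\gamma$.

**Lemma 4.4.** *Let $T$ be a set of at most $r$ variables of the twisted cycle.*

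*(a) There are $t,t'\in\Sigma$ with $t+t'=s+\gamma(s)$ on $T$. In particular, $\Sigma\ne\emptyset$.*

*(b) If $|T|\le\alpha$ and $s\vee\gamma(s)$ is $1$ on $T$, then some $t\in\Sigma$ is $1$ on $T$.*

*(c) If $|T|\le\beta$ and $s\wedge\gamma(s)$ is $0$ on $T$, then some $t\in\Sigma$ is $0$ on $T$.*

*Proof.* Identify every variable with its image under $\gamma$. Then $\Sigma$ becomes the solution set of a cycle of $L$ rows. The vectors $s+\gamma(s)$, $s\vee\gamma(s)$ and $s\wedge\gamma(s)$ are well defined on this cycle. On every row, they equal $a+b$, $a\vee b$ and $a\wedge b$, respectively.

The cycle contains $r+1$ disjoint pairs of consecutive rows. Call a variable of such a pair *interior* if it is not one of the two outer links. Different pairs have disjoint interiors, so some pair has no interior variable in $T$. Removing this pair leaves a path of rows that contains $T$.

Every solution of the path extends to the cycle. Indeed, give the middle link of the removed pair the value $\varepsilon$. By (3), each of $(0,\varepsilon)$, $(1,\varepsilon)$, $(\varepsilon,0)$ and $(\varepsilon,1)$ occurs in coordinates $1$ and $2$ of an element of $R$, so both rows can be completed. It therefore suffices to construct solutions of the path.

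For (a), assign $a,b,a,\dots$ to its rows to obtain $t$, and $b,a,b,\dots$ to obtain $t'$.

For (b), we may assume $T\ne\emptyset$. Number the rows along the path and assign each element of $T$ to one row containing it. Let $i$ and $j$ be the first and last row that receive an element. For $i\le h\le j$, let $S_h$ consist of the elements assigned to row $h$, its left link if $h>i$, and its right link if $h<j$. The two links can be charged to elements assigned to rows $i$ and $j$, so $|S_h|\le|T|\le\alpha$. Moreover, $a\vee b$ is $1$ on $S_h$.

By (C2), row $h$ has a solution that is $1$ on $S_h$. These solutions agree on their common links, which all have value $1$. We extend them to both ends of the path, using $a$ or $b$ in each further row according to the value of its link that is already set.

Statement (c) follows in the same way from (C3). $\square$

### 4.4 The Reduction

An *exact cover system* consists of equations $\sum_{w\in S}w=1$ in binary variables, each of which occurs in at least one equation. Deciding its feasibility is NP-complete [12].

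Let $N:=(2r+1)|\Sigma|$, which depends only on $\mathcal L$. Let $t^1,\dots,t^N$ list every element of $\Sigma$ exactly $2r+1$ times. Given exact cover systems $\Phi_1,\dots,\Phi_N$ on disjoint sets of variables, let $Q$ be the set defined by the following conditions. Every gadget has its own auxiliary variables.

1. The rows of the twisted cycle.
2. The equations $y_i+\bar y_i=1$ for $i=1,\dots,N$, and conflicts between $y_i$ and $y_j$ for $i<j$.
3. For every $i$ and every equation of $\Phi_i$ with variable set $S$, the condition that exactly one variable in $S\cup\{\bar y_i\}$ is $1$.
4. For every $i$ and every variable $v$ of the twisted cycle such that the value $t^i_v$ is available, a $t^i_v$-switch on $(v,y_i)$.

If $y_i=0$, then all variables of $\Phi_i$ are $0$. Hence, every solution $x$ of the twisted cycle has a unique extension $\hat x\in Q$ with $y=0$.

Since $t^i$ is fixed by $\gamma$, we can extend $\gamma$ by mapping the switch on $(v,y_i)$ to the switch on $(\gamma(v),y_i)$ and fixing all other new variables. Then $\gamma(\hat x)$ is the extension of $\gamma(x)$.

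Let $K$ be the number of $u$-variables. By (R1) and (R2), we can construct in polynomial time an $\mathcal L$-instance $I$ whose optimal solutions are the maximizers over $Q$ of
$$d:=(K+1)\sum_{i=1}^Ny_i-\sum_{i,j}|u_{i,j}-a_j|.$$
The collection of gadgets and the function $d$ are invariant under $\gamma$, so $\gamma$ is a symmetry of $I$.

We say that $y_i$, $\bar y_i$, the variables of $\Phi_i$ and the auxiliary variables introduced for $i$ in items 3 and 4 are *attached* to $i$. The auxiliary variables of the conflict between $y_i$ and $y_j$ are attached to both $i$ and $j$. Thus, every variable is attached to at most two indices. A point of $Q$ is *$i$-active* if $y_i=1$.

**Lemma 4.5.**

*(a) An $i$-active point exists if and only if $\Phi_i$ is feasible. Every such point is fixed by $\gamma$ and agrees with $\hat t^{\,i}$ on all variables that are not attached to $i$.*

*(b) If no $\Phi_i$ is feasible, then the optimal solutions of $I$ are exactly $\hat s$ and $\gamma(\hat s)$. Otherwise, every optimal solution is $i$-active for some $i$.*

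*Proof.* For $y_i=1$, item 3 is the system $\Phi_i$. Conversely, a solution of $\Phi_i$ together with $t^i$ extends to an $i$-active point.

Consider an $i$-active point, and let $x$ be its restriction to the twisted cycle. If both values are available, the switches force $x=t^i$. Otherwise, they force $x\le t^i$ or $x\ge t^i$. In this case, $R$ has no distinct comparable elements by Lemma 4.3, so again $x=t^i$ on every row.

For $j\ne i$, we have $y_j=0$, and all variables of $\Phi_j$ vanish. The remaining statements of (a) follow, because $t^i$ is fixed by $\gamma$ and the auxiliary variables of each gadget are determined by its other variables.

For (b), note that $d\ge1$ on active points. On points with $y=0$, we have $d\le0$, with equality exactly at $\hat s$ and $\gamma(\hat s)$. $\square$

The next lemma is the central property of the construction.

**Lemma 4.6.** *Let $\omega$ be an $\mathcal L$-row, a fixing equation or a merging equation on the variables of $I$. If exactly one of $\hat s$ and $\gamma(\hat s)$ satisfies $\omega$, then one can find in polynomial time an index $i$ such that every $i$-active point violates $\omega$.*

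*Proof.* We first show that $\hat t$ violates $\omega$ for some $t\in\Sigma$. On the points $\hat x$, every variable of $I$ is constant, equal to a variable of the twisted cycle, or equal to the complement of one. If $\max\{\alpha,\beta\}\ge2$, the switches are monotone and complements do not occur.

*Case 1: $\omega$ is an equation.* Its variables are affine functions of at most $r$ variables of the twisted cycle. By Lemma 4.4(a), there are $t,t'\in\Sigma$ with
$$\hat t+\hat t'=\hat s+\gamma(\hat s)$$
on the variables of $\omega$. By (1), the points $\hat t$ and $\hat t'$ cannot both satisfy $\omega$.

*Case 2: $\omega$ is an inequality.* By Lemma 2.4, it implies a short clause that is violated by one of $\hat s$ and $\gamma(\hat s)$. The other point satisfies $\omega$ and hence the clause. It suffices to find some $\hat t$ that violates this clause. If the clause has length one, it is equivalent to an equation and Case 1 applies.

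Otherwise, $\max\{\alpha,\beta\}\ge2$. Suppose that it is a packing clause. On the points $\hat x$, each of its at most $\alpha$ variables is constantly $1$ or equals a variable of the twisted cycle on which $s\vee\gamma(s)$ is $1$. Lemma 4.4(b) gives $t\in\Sigma$ such that $\hat t$ is $1$ on all of them. For a covering clause, use Lemma 4.4(c).

We can find such a $t$ by enumerating $\Sigma$. The variables of $\omega$ are attached to at most $2r$ indices, whereas $t^i=t$ holds for $2r+1$ indices. Choose $i$ with $t^i=t$ to which no variable of $\omega$ is attached. By Lemma 4.5(a), every $i$-active point agrees with $\hat t$ on the variables of $\omega$. $\square$

A presolver need not separate $\hat s$ from $\gamma(\hat s)$. For instance, it might destroy the symmetry of the formulation by adding a redundant row. We deal with such answers by restoring the symmetry and asking again.

**Lemma 4.7.** *With an oracle for $\mathrm{SymRed}(\mathcal L)$, one can do one of the following in polynomial time for given $\Phi_1,\dots,\Phi_N$:*

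- *report correctly that some $\Phi_j$ is feasible;*
- *return an index $i$ such that, if some $\Phi_j$ is feasible, then one with $j\ne i$ is.*

*The oracle is only called on feasible instances with symmetries of order two.*

*Proof.* We maintain an instance $J$ that arises from $I$ by operations, starting with $J=I$. By undoing fixings and merges, we view solutions of $J$ and constraints on its variables as solutions and constraints for $I$. We keep three invariants for the set of imposed constraints:

1. It is closed under $\gamma$.
2. It is satisfied by $\hat s$ and $\gamma(\hat s)$.
3. It is satisfied by some optimal solution of $I$.

By the first invariant, $\gamma$ induces a symmetry of $J$. By the second, this symmetry exchanges two distinct feasible solutions, so it has order two. By the third, all optimal solutions of $J$ are optimal for $I$.

Call the oracle on $J$ and this symmetry, and let $\omega$ be the constraint of the returned operation. By validity, some optimal solution $x^*$ of $J$ satisfies $\omega$.

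*Case 1: Neither $\hat s$ nor $\gamma(\hat s)$ satisfies $\omega$.* Then $x^*$ differs from both. By Lemma 4.5(b), some $\Phi_j$ is feasible, and we report this.

*Case 2: Exactly one of them satisfies $\omega$.* Return the index $i$ of Lemma 4.6. If one of the systems is feasible, then $x^*$ is $j$-active for some $j$, and $\Phi_j$ is feasible. Since $x^*$ satisfies $\omega$, we have $j\ne i$.

*Case 3: Both satisfy $\omega$.* Impose $\omega$ and, unless it is then already imposed, $\gamma(\omega)$. Repeat with the new instance. The first two invariants are clearly kept. If no $\Phi_j$ is feasible, then $\hat s$ witnesses the third. Otherwise, $x^*$ is fixed by $\gamma$ by Lemma 4.5. It therefore also satisfies $\gamma(\omega)$ and witnesses the third invariant.

Each occurrence of Case 3 performs at least one operation. Hence, Case 1 or Case 2 occurs after polynomially many calls. $\square$

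The final step is the pruning argument known from selective and membership comparable sets [4, 7, 18, 22]. We include it for completeness.

**Proposition 4.8.** *If $\mathcal L$ is not presolvable, then $\mathrm{SymRed}(\mathcal L)$ is NP-hard under polynomial-time Turing reductions, even for feasible instances and symmetries of order two.*

*Proof.* Let $\varphi$ be a CNF formula. We keep a list of partial assignments such that $\varphi$ is satisfiable if and only if one of them extends to a satisfying assignment. Initially, the list contains the empty assignment.

For each variable of $\varphi$ in turn, replace every entry by its two extensions. While the list has at least $N$ entries, encode the extendability of $N$ of them as exact cover systems and apply Lemma 4.7. Either we learn that $\varphi$ is satisfiable, or we can delete the entry whose index is returned.

The list never has more than $2N$ entries. At the end, all entries are complete assignments and can be tested directly. $\square$

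**Remark 4.9.** For rules that do not look at the objective, no complexity assumption is needed. Start with the twisted cycle. Exhaustively apply the operations that are satisfied by all of $\Sigma\cup\{s,\gamma(s)\}$, together with their images under $\gamma$. By the first part of the proof of Lemma 4.6, every further operation cuts off a point of $\Sigma$ or both $s$ and $\gamma(s)$. Each point of $\Sigma$ is the unique optimum of a $\gamma$-invariant objective, and $\{s,\gamma(s)\}$ is the set of optima of another. Thus, no operation on the resulting system is valid for all $\gamma$-invariant objectives.

## 5 The Dichotomy and Examples

**Theorem 5.1.** *Let $\mathcal L$ be a finite set of types.*

*(a) If $\mathcal L$ satisfies (T1), (T2) or (T3), then $\mathrm{SymRed}(\mathcal L)$ is solvable in polynomial time. With an oracle for symmetry detection, every $\mathcal L$-instance can be transformed by valid operations, in polynomial time, into an $\mathcal L$-instance with trivial symmetry group.*

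*(b) Otherwise, both $\mathrm{SymRed}(\mathcal L)$ and finding such a sequence of operations are NP-hard under polynomial-time Turing reductions. This holds even if the instance is feasible and a symmetry of order two is given.*

*Proof.* Combine Propositions 3.4 and 4.8 with the discussion after Definition 2.2. $\square$

**Remark 5.2.** An oracle for the full symmetry group is unlikely to help in case (b). Computing generators of this group reduces to graph isomorphism [17, 19], which is solvable in quasipolynomial time [3]. A polynomial-time presolver with such an oracle would thus give quasipolynomial algorithms for all of NP.

In the following examples, note that by (1) an equation is equivalent neither to $x_1\ge x_2$ nor to a clause of length at least two. Hence, (T1), $\alpha$ and $\beta$ depend only on the inequalities in $\mathcal L$.

### 5.1 Set Partitioning and Cardinality Equations

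**Lemma 5.3.** *For $0<q<k$, the equation $x_1+\dots+x_k=q$ has a critical pair if and only if $\alpha\le q$ and $\beta\le k-q$.*

*Proof.* For distinct solutions $a$ and $b$, the vector $a\vee b$ has more than $q$ ones, and $a\wedge b$ has more than $k-q$ zeros. In particular, (C1) holds. Some solution is $1$ on a set $S$ if and only if $|S|\le q$. Some solution is $0$ on $S$ if and only if $|S|\le k-q$. Thus, (C2) and (C3) are equivalent to the two stated inequalities. $\square$

**Corollary 5.4.** *Let $k\ge3$ be fixed. For set partitioning, i.e., $\mathcal L=\{x_1+\dots+x_k=1\}$, the problem $\mathrm{SymRed}(\mathcal L)$ is NP-hard under Turing reductions, even for minimization with positive costs. It is solvable in polynomial time if the type $x_1+x_2\le1$ is added to $\mathcal L$.*

*Proof.* Condition (T1) fails for both sets of types. The equation is not elementary: fixing all but three variables to $0$ leaves three solutions, whereas the number of solutions of an elementary system is zero or a power of two. We have $\beta=1$ in both cases, and $\alpha$ increases from $1$ to $2$. Now apply Lemma 5.3 and Theorem 5.1.

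Regarding the costs, a variable that occurs in no row can be fixed directly. If there is no such variable, subtract a large multiple of the sum of all left-hand sides from the objective. This keeps the symmetries and the optimal solutions and makes all coefficients of $c$ negative. $\square$

**Remark 5.5.** Start with the empty set of types. For $q=1,2,\dots$, first add $x_1+\dots+x_{q+2}=q$ and then add $x_1+\dots+x_{q+1}\le q$. By Lemma 5.3, the class is hard after each equation and presolvable after each inequality. Thus, the complexity alternates infinitely often along an increasing chain of classes.

### 5.2 Flow Conservation and Parity Equations

Table 1 evaluates the criterion for four further families. In each of them, the zero vector is a solution, so (C3) always holds.

**Table 1:** Existence of critical pairs.

| Equation | Has a critical pair |
|---|---|
| $x_0=x_1+\dots+x_k$, $k\ge2$ | if and only if $\alpha=1$ |
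| $x_1+\dots+x_k=y_1+\dots+y_l$, $k,l\ge2$ | always |
| $x_1+x_2+x_3\equiv0\pmod 2$ | if and only if $\alpha\le2$ |
| $x_1+\dots+x_k\equiv0\pmod 2$, $k\ge4$ | always |

In the first line, a pair with (C1) uses two different variables on the right-hand side, and no solution uses both. In the third line, such a pair has $a\vee b=(1,1,1)$, and a solution can be $1$ on any two coordinates but not on all three.

In the second line, take the solutions with supports $\{x_1,y_1\}$ and $\{x_1,y_2\}$. In the fourth, take those with supports $\{x_1,x_2\}$ and $\{x_1,x_3\}$. In both cases, $a\vee b$ is not a solution but lies below a solution with four ones, so (C2) holds for every $\alpha$.

None of these equations is elementary. Consequently, a class that contains flow conservation with at least two incoming and two outgoing arcs is presolvable if and only if some $\mathcal L$-row is equivalent to $x_1\ge x_2$.

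## 6 Conclusions

We determined for which finite sets of linear constraint types symmetry can be removed efficiently by fixing variables, merging variables and adding rows of the same types. Merging always reduces the symmetry group to a 2-group. For the remaining symmetry, SST-cuts and clause presolving cover every non-elementary class that admits a polynomial-time method at all, unless $\mathrm{P}=\mathrm{NP}$.

The classification depends on the model in three ways that suggest further work. First, it assumes rows of bounded length, so it does not decide whether arbitrarily long partitioning rows would help. Second, it admits objectives of arbitrary sign. Corollary 5.4 is unaffected by a sign restriction, but other hard classes might become tractable. Third, it does not cover general Boolean constraints, such as two-sided rows whose halves may not be added separately.
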